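# Spiking Sparse Recovery From $(1+\delta)k$ Designed Measurements Without Spurious Critical Points

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive spiking sparse recovery (A-SSR) minimizes least squares with a non-convex penalty, and its theory stops at critical points. This paper shows that the sensing matrix can be designed so that every critical point is accurate, with almost as few measurements as there are nonzero entries. We consider non-negative $k$-sparse signals in $\mathbb R^N$ whose nonzero entries lie in a known range $[1,R]$. For fixed $\delta$ and $R$, and $k$ at least polylogarithmic in $N$, we give a random design with $(1+\delta)k$ measurements and a separable concave penalty. For each fixed support, with high probability, every critical point has error at most $\mathrm{poly}(N/k)$ times the noise. For small noise, the only critical point is the least squares estimate on the true support. A-SSR approaches it in time $\mathrm{poly}(N/k)$, using a number of synapses that is minimal up to a polylogarithmic factor. In contrast, when $k=o(N)$, every separable convex penalty needs $(2-o(1))k$ measurements, whatever the sensing matrix. If exponential noise amplification is accepted, $k+1$ measurements suffice for all supports at once.**

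***Index Terms*—Sparse recovery, spiking neural network, non-convex optimization, information-theoretic limit.**

## I. Introduction

Sparse recovery (SR) asks for a $k$-sparse vector in $\mathbb R^N$ from $M$ linear measurements. Networks of integrate-and-fire neurons can solve its $\ell_1$-regularized form at very low power [2]–[4]. Zhang, Yu, Zheng and Eldar [1] added an adaptive current to each neuron, obtaining the A-SSR network for non-convex penalties. In their experiments, A-SSR recovers signals on which the $\ell_1$ network fails. Their theorem, however, concerns convergence to a critical point, and such a point may be far from the signal.

The unavoidable cost of SR is $M\ge k$. For non-negative signals with $k\ll N$, $\ell_1$ minimization needs about $2k\log(N/k)$ Gaussian measurements [5], and succeeds with $2k+1$ designed ones [6]. Earlier attempts to improve on $\ell_1$ fall into three groups.

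The first group uses separable non-convex penalties. Loh and Wainwright [7], [8] proved that all stationary points in an $\ell_1$ ball are accurate, and gave conditions for uniqueness, when $M$ is of order $k\log N$. Sharper results for Gaussian matrices describe the global minimizer or message passing [9], [10], and do not exclude bad critical points.

The second group uses non-separable penalties. Wipf and Rao [11] showed that sparse Bayesian learning has no spurious local minima for $k<M$ if the nonzero amplitudes decay fast enough. The gradient of that penalty involves a matrix inverse, so it is not an adaptive current of a single neuron.

The third group uses spatially coupled matrices [12], [13]. It reaches $M=k+o(N)$ for $k$ proportional to $N$, by message passing tuned to the signal distribution.

Two questions about A-SSR therefore remain.

- *Landscape:* With a separable penalty, how few measurements are compatible with the absence of spurious critical points?
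- *Value of non-convexity:* Can an adaptive current achieve something that no separable convex penalty achieves, even with its best sensing matrix?

We answer both for non-negative signals with nonzero entries in $[1,R]$, when the sensing matrix may be designed. The first answer is essentially $k$, and the second is a factor of two in the number of measurements. Table I summarizes the comparison. Our numerical constants are large and have not been optimized, so the results describe what is possible and do not prescribe practical parameters.

**TABLE I. Measurements for non-negative signals**

| Method | $M$ | Conditions |
|---|---|---|
| $\ell_1$, Gaussian matrix [5] | $\approx 2k\log(N/k)$ | $k\ll N$ |
| $\ell_1$, designed matrix [6] | $2k+1$ | noiseless |
| Separable non-convex penalty [7], [8] | order $k\log N$ | $\ell_1$ side constraint |
| Spatial coupling [13] | $k+o(N)$ | message passing, known prior |
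| Any separable convex penalty (Theorem 3) | $\ge(2-o(1))k$ | any matrix, $k=o(N)$ |
| A-SSR (Corollary 1) | $(1+\delta)k$ | amplitudes in $[1,R]$, each fixed support, $k\ge\mathrm{polylog}\,N$, polynomial noise amplification |
| A-SSR (Theorem 2) | $k+1$ | amplitudes in $[1,R]$, all supports, exponential noise amplification |

The construction borrows three ideas. Geometric gains are the power allocation of sparse superposition codes [14]. Projecting out part of the support comes from SR with partially known support [15]. Measuring a positive linear form is a known way to control the $\ell_1$ norm of a non-negative vector [16]. The new step is an inequality, which we call the graded null space property. It turns these ingredients into a statement about the entire non-convex landscape.

Section II fixes the model. Section III gives the design and the recovery theorems, and Section IV gives the lower bounds. The main proofs are in the appendices.

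## II. Preliminary of A-SSR

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and logarithms are natural. The letters $c,C$ denote positive absolute constants, and $C_\tau$ depends only on the synaptic time constant $\tau$.

### A. Signal Model

The signal $\mathbf z\in\mathbb R^N$ has support $S$ with $|S|\le k$, and $z_i\in[1,R]$ for $i\in S$. We observe

$$\mathbf s=\boldsymbol\Phi\boldsymbol\Gamma\mathbf z+\boldsymbol\epsilon. \tag{1}$$

The dictionary $\boldsymbol\Phi\in\mathbb R^{M\times N}$ has unit-norm atoms, $\boldsymbol\Gamma=\mathrm{diag}(\gamma_i)$ holds gains $0<\gamma_i\le1$, and the noise $\boldsymbol\epsilon$ is arbitrary. Thus the sensing matrix is $\boldsymbol\Phi\boldsymbol\Gamma$, and the network uses its normalized columns. The target firing rate is $\mathbf a^*=\boldsymbol\Gamma\mathbf z$.

Let $T_i$ be the refractory period of neuron $i$, with $4R\gamma_i\le 1/T_i\le1$. The objective is

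$$E(\mathbf a)=\tfrac12\|\mathbf s-\boldsymbol\Phi\mathbf a\|^2+\lambda\sum_{i=1}^N g_i(a_i),\qquad \mathbf a\in\mathcal D=\prod_i[0,1/T_i]. \tag{2}$$

A point $\mathbf a\in\mathcal D$ is *critical* if $\nabla E(\mathbf a)^T(\mathbf a'-\mathbf a)\ge0$ for all $\mathbf a'\in\mathcal D$. The *oracle estimate* $\mathbf a^{or}$ minimizes $\|\mathbf s-\boldsymbol\Phi\mathbf a\|$ among vectors supported on $S$.

### B. The Network

Let $n_i(t)$ count the spikes of neuron $i$ in $(0,t]$, emitted at times $t_{i,1},t_{i,2},\dots$. Put $\mathbf b=\boldsymbol\Phi^T\mathbf s$ and $\boldsymbol\Omega=\boldsymbol\Phi^T\boldsymbol\Phi-\mathbf I$. Following [1, eq. (15)], the current, potential and firing rate are

$$\boldsymbol\mu(t)=\mathbf b-\boldsymbol\Omega\mathbf u(t)/\tau,\qquad u_i(t)=\sum_{t_{i,l}\le t}e^{-(t-t_{i,l})/\tau}, \tag{3a}$$

$$\nu_i(t)=\int_0^t\mu_i(t')\,dt'-t\lambda g_i'(a_i(t))-n_i(t), \tag{3b}$$

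$$a_i(t)=n_i(t)/t. \tag{3c}$$

Neuron $i$ fires as soon as $\nu_i\ge1$ and at least $T_i$ has elapsed since its previous spike. We let (3b) hold at all times. The lower clipping and refractory freezing of the potential, which [1] describes in words, are not imposed.

## III. A-SSR With Graded Measurements

### A. The Graded Design

Choose a number of *levels* $L$ with $1\le L\le k\le N$, and set

$$\theta=10^{-6},\quad q=\lceil2k/L\rceil,\quad \kappa=4\cdot10^6q,\quad m=\lceil128\kappa\log(eNL/k)\rceil.$$

Give each neuron an independent uniform level $\ell(i)\in\{1,\dots,L\}$. Draw independent uniform unit vectors $\boldsymbol\psi_i\in\mathbb R^{k+m}$. With $\mathbf e_1,\dots,\mathbf e_L$ the standard basis of $\mathbb R^L$, define

$$\boldsymbol\phi_i=\begin{bmatrix}\kappa^{-1/2}\,\mathbf e_{\ell(i)}\\ (1-1/\kappa)^{1/2}\,\boldsymbol\psi_i\end{bmatrix},\qquad \gamma_i=\bar\gamma_{\ell(i)},\qquad \bar\gamma_\ell=(\theta/R)^\ell. \tag{4}$$

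Take $T_i=1$ and $\lambda=1/(128\cdot10^5L)$. The first $L$ rows measure the total mass in each level. The design does not depend on the signal.

### B. Choice of Non-Convex Penalties

Each $g_i$ is a concave $C^1$ function on $[0,\infty)$ that obeys three rules.

- **Rule-A** $\gamma_i\le g_i'(x)\le2\gamma_i$ for $0\le x\le\gamma_i/4$.
- **Rule-B** $g_i'(x)=0$ for $\gamma_i/2\le x\le4R\gamma_i$.
- **Rule-C** $g_i'$ is $8$-Lipschitz.

Some flatness is necessary for exact recovery, since in the noiseless case $\mathbf a^*$ is critical only if $g_i'(a_i^*)=0$ on $S$. The strictly increasing examples of [1] are therefore not covered.

*Example 1:* The minimax concave penalty [19] with $g_i'(x)=(2\gamma_i-4x)_+$ obeys the rules.

*Example 2:* In the design (4), all neurons can share one penalty, as they do in [1]. Define $g$ by $g(0)=0$ and

$$g'(x)=\sum_{\ell=1}^L\min\{\bar\gamma_\ell,\,(2\bar\gamma_\ell-4x)_+\}.$$

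The $\ell$-th term varies only on $[\bar\gamma_\ell/4,\bar\gamma_\ell/2]$, and these intervals are disjoint. Put $w_\ell=\sum_{\ell'<\ell}\bar\gamma_{\ell'}$. Since $4R\bar\gamma_\ell\le\bar\gamma_{\ell-1}/4$, the functions $g_i(x)=g(x)-w_{\ell(i)}x$ obey the rules.

Now add the known offset $\lambda\sqrt\kappa\,w_\ell$ to the $\ell$-th measurement, for each $\ell\le L$. The objective with this stimulus and the common penalty $g$ equals (2) up to a constant. The two networks emit identical spikes.

### C. Recovery Analysis

**Theorem 1:** The graded design has

$$M\le k+L+C\,\frac kL\log\frac{eNL}{k}. \tag{5}$$

Put $A=(CR)^L$, and fix $S$ with $|S|\le k$. With probability at least $1-CLe^{-ck/L^2}$, the following hold for all signals with support $S$ and amplitudes in $[1,R]$, all noise vectors, and all penalties obeying Rules A–C.

1. Every critical point $\mathbf a$ of (2) satisfies $\|\boldsymbol\Gamma^{-1}\mathbf a-\mathbf z\|\le A\|\boldsymbol\epsilon\|$.
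2. If $\|\boldsymbol\epsilon\|\le1/A$, then $\mathbf a^{or}$ is the only critical point and is the global minimizer.
3. If $\|\boldsymbol\epsilon\|\le\sqrt N$, the firing rate of A-SSR satisfies, for all $t\ge1$,

$$\frac{\|\boldsymbol\Gamma^{-1}\mathbf a(t)-\mathbf z\|}{\sqrt k}\le A\frac{\|\boldsymbol\epsilon\|}{\sqrt k}+C_\tau A\,\frac Nk\,t^{-1/6}. \tag{6}$$

If $\|\boldsymbol\epsilon\|\le1/A$, the last term of (6) alone bounds $\|\boldsymbol\Gamma^{-1}(\mathbf a(t)-\mathbf a^{or})\|/\sqrt k$.

*Proof:* See Appendix A. □

**Corollary 1:** Let $0<\delta<1$. For a sufficiently large absolute constant $C_1$, set

$$L=\Big\lceil\frac{C_1}{\delta}\log\frac{eN}{\delta k}\Big\rceil,\qquad k_0=\lceil C_1L^2\log (2N)\rceil.$$

If $k\ge k_0$, there is a random design with $M\le(1+\delta)k$ and at most $16k_0N^2/M$ nonzero synaptic weights. For each fixed $S$ with $|S|\le k$, the conclusions of Theorem 1 hold for it with probability at least $1-1/N$, with

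$$A\le\big(eN/(\delta k)\big)^{C\log(2R)/\delta}.$$

*Proof:* See Appendix A. □

These results have two consequences.

- *Any critical point will do.* Every method that converges to a critical point of (2) recovers the signal, from any initialization. No continuation or change of penalty over time is needed.
- *The running time is independent of scale.* For fixed $k/N$, $\delta$ and $R$, the time that (6) requires for a given accuracy does not depend on $N$. The network then has $O(N\log N)$ synapses.

At the price of exponentially small gains, the overhead drops to one measurement and no randomness is needed.

**Theorem 2:** Let $k<N$ and let $R$ be an integer. Let $\boldsymbol\Phi$ have unit-norm atoms, and suppose every submatrix of $k+1$ atoms has smallest singular value at least $\sigma>0$. In particular, $M=k+1$ is allowed. Choose an integer $p\ge2^{13}/\sigma^2$ and set

$$\gamma_i=(4Rp)^{-i},\qquad T_i=\frac1{4R\gamma_i},\qquad\lambda=\frac{\sigma^2}{512},\qquad A=\frac{9}{\lambda\gamma_N}.$$

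Then conclusions 1 and 2 of Theorem 1 hold for all supports of size at most $k$, all amplitudes in $[1,R]$, and all penalties obeying Rules A–C. If $\|\boldsymbol\epsilon\|\le1/A$, the firing rate of A-SSR converges to $\mathbf a^{or}$.

*Proof:* See Appendix A. □

Theorem 2 is a separable counterpart of the result in [11]. It does not contradict the usual requirement $M\ge2k$ for uniform recovery, which concerns unrestricted amplitudes.

## IV. Optimality Analysis

In this section $\boldsymbol\Theta\in\mathbb R^{M\times N}$ is an arbitrary sensing matrix. The bounds also apply to random designs: if each support succeeds with probability at least $1/2$, then some realization succeeds on half of the supports.

### A. Convex Penalties

Let $\rho_i$ be real convex functions on intervals $I_i\supseteq[0,1]$. Consider

$$\min_{\mathbf x\in\prod_i I_i}\ f(\boldsymbol\Theta\mathbf x,\mathbf s)+\sum_i\rho_i(x_i), \tag{7}$$

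where the loss $f$ is arbitrary and may take the value $+\infty$. This includes weighted basis pursuit and the objective of the $\ell_1$ spiking network, with any gains.

Say that (7) *identifies* $S$ if, for some $\mathbf s$, a finite minimum is attained and every minimizer has $x_i>1/2$ on $S$ and $x_i<1/2$ off $S$. Recovering even one signal on $S$ with entrywise error below $1/2$ implies this.

**Theorem 3:** Let $1\le M,k<N$. Problem (7) identifies at most $2^{2M+k+1}\binom N{\lfloor M/2\rfloor}$ supports of size $k$. If it identifies at least half of all supports of size $k$, then

$$M\ge2k-\frac{12k}{\log(N/k)}.$$

*Proof:* See Appendix B. □

Together with [6] and Theorem 2, this shows that non-convexity saves asymptotically a factor of exactly two when $k\to\infty$, $k=o(N)$ and $R>1$.

### B. Arbitrary Decoders

The next bound follows from a standard packing argument, as in [22].

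**Theorem 4:** Suppose the columns of $\boldsymbol\Theta$ have norm at most one and $R>1$. Suppose some decoder has error at most $A\|\boldsymbol\epsilon\|$ for all $\boldsymbol\epsilon$ and all amplitudes in $[1,R]$, on at least half of the supports of size $k$. Then

$$M\ge\max\Big\{k,\ \frac{k\log(N/(400k))}{2\log(1+8A)}\Big\}.$$

*Proof:* See Appendix B. □

For fixed $R>1$, the bound (5) reads $M=O(k+k\log(N/k)/\log A)$. Thus, whenever $k\ge CL^2\log(2L)$, A-SSR is within a constant factor of every decoder with the same noise amplification.

### C. Synapses

For unit-norm atoms, $\boldsymbol\Phi^T\boldsymbol\Phi$ has trace $N$, rank at most $M$, and entries in $[-1,1]$. Its squared Frobenius norm, and hence its number of nonzero entries, is at least $N^2/M$. Every network of the form (3) therefore has at least $N^2/M-N$ synapses. For $M\le N/2$, Corollary 1 attains this within a factor $32k_0$.

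## V. Conclusion

For non-negative signals with nonzero amplitudes in a known range, designed measurements remove all spurious critical points of separable non-convex SR at $(1+\delta)k$ measurements. For fixed $\delta$ and $R$, and $k$ at least polylogarithmic in $N$, this holds with high probability for each support. The noise amplification and the running time of A-SSR are then polynomial in $N/k$. Separable convex penalties need about twice as many measurements when $k=o(N)$. We do not know whether polynomial noise amplification at $(1+\delta)k$ measurements is possible for all supports at once.

## Appendix A
## Proofs of Theorems 1 and 2 and Corollary 1

We first isolate a property of the design. Lemmas 1 and 2 show that it controls the landscape and the spiking dynamics. Lemmas 3 and 4 establish it for the graded design.

Call $\mathbf a^\circ$ a *reference* if it has support $S$ and $3\gamma_i/4\le a_i^\circ\le2R\gamma_i$ on $S$. For $\mathbf a\in\mathcal D$, put $\mathbf d=\mathbf a-\mathbf a^\circ$ and

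$$B=\{i:|d_i|>\gamma_i/4\},\qquad Q=\sum_{i\in B}d_i^2,\qquad P=\sum_{i\notin S\cup B}\gamma_id_i.$$

Off $S$ we have $d_i=a_i\ge0$, so $P\ge0$.

*Definition 1:* The *graded null space property* holds for $S$, with constants $K,K'\ge1$, if every reference and every $\mathbf a\in\mathcal D$ satisfy

$$Q\le K\|\boldsymbol\Phi\mathbf d\|^2+\frac P{128},\qquad \|\mathbf d\|^2\le K'\big(K\|\boldsymbol\Phi\mathbf d\|^2+P\big). \tag{8}$$

In Lemmas 1 and 2 we assume this property and take $\lambda=1/(128K)$. Write

$$V=\|\boldsymbol\Phi\mathbf d\|^2+\lambda P,\qquad A_0=\sqrt{K'/\lambda},\qquad\gamma_{\min}=\min_i\gamma_i.$$

Then (8) gives

$$\lambda Q\le V/128,\qquad\|\mathbf d\|\le A_0\sqrt V. \tag{9}$$

We treat two cases together.

- *Case (i):* $\mathbf a^\circ=\mathbf a^*$ and $\eta=\|\boldsymbol\epsilon\|$.
- *Case (ii):* $\|\boldsymbol\epsilon\|\le\gamma_{\min}/(9A_0^2)$, $\mathbf a^\circ=\mathbf a^{or}$ and $\eta=0$.

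**Lemma 1:** In both cases $\mathbf a^\circ$ is a reference, and for all $\mathbf a\in\mathcal D$,

$$\nabla E(\mathbf a)^T\mathbf d\ge\tfrac34V-2\eta^2, \tag{10}$$

$$\tfrac14V-2\eta^2\le E(\mathbf a)-E(\mathbf a^\circ)\le\tfrac94V+2\eta^2. \tag{11}$$

Consequently every critical point satisfies $\|\mathbf a-\mathbf a^\circ\|\le2A_0\eta$. In case (ii), $\mathbf a^{or}$ is the global minimizer and the only critical point.

*Proof:* Let $\mathbf r=\mathbf s-\boldsymbol\Phi\mathbf a^\circ$. We first show that

$$|\mathbf r^T\boldsymbol\Phi\mathbf d|\le V/8+2\eta^2. \tag{12}$$

In case (i), $\mathbf a^*$ is a reference, $\mathbf r=\boldsymbol\epsilon$, and (12) is Young's inequality.

In case (ii), apply (9) with reference $\mathbf a^*$ to small perturbations supported on $S$. This gives $\sigma_{\min}(\boldsymbol\Phi_S)\ge1/A_0$. Hence $\|\mathbf a^{or}-\mathbf a^*\|\le A_0\|\boldsymbol\epsilon\|\le\gamma_{\min}/4$, and $\mathbf a^{or}$ is a reference. Its residual is orthogonal to the atoms in $S$, and $\|\mathbf r\|\le\|\boldsymbol\epsilon\|\le\lambda\gamma_{\min}/9$. Since $\gamma_i|d_i|\le4d_i^2$ on $B$,

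$$|\mathbf r^T\boldsymbol\Phi\mathbf d|\le\|\mathbf r\|\sum_{i\notin S}d_i\le\frac\lambda9(P+4Q)\le\frac V8.$$

Next consider the two quantities $g_i'(a_i)d_i$ and $g_i(a_i)-g_i(a_i^\circ)$.

- If $i\in S\setminus B$, both vanish by Rule-B.
- If $i\notin S\cup B$, both lie in $[\gamma_id_i,2\gamma_id_i]$ by Rule-A.
- If $i\in B$, then $|g_i'(a_i^\circ)|\le2\gamma_i\le8|d_i|$. By Rule-C, $|g_i'|\le16|d_i|$ between $a_i^\circ$ and $a_i$. Both quantities are thus at most $16d_i^2$ in absolute value.

Each of the two sums over $i$ therefore lies in $[P-16Q,\,2P+16Q]$, and $16\lambda Q\le V/8$. Substitute these bounds and (12) into

$$\nabla E(\mathbf a)^T\mathbf d=\|\boldsymbol\Phi\mathbf d\|^2-\mathbf r^T\boldsymbol\Phi\mathbf d+\lambda\sum_ig_i'(a_i)d_i,$$

$$E(\mathbf a)-E(\mathbf a^\circ)=\tfrac12\|\boldsymbol\Phi\mathbf d\|^2-\mathbf r^T\boldsymbol\Phi\mathbf d+\lambda\sum_i\big(g_i(a_i)-g_i(a_i^\circ)\big).$$

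This gives (10) and (11).

At a critical point, $\nabla E(\mathbf a)^T\mathbf d\le0$. Hence $V\le8\eta^2/3$, and (9) gives the error bound. In case (ii), (11) shows that $\mathbf a^{or}$ is a global minimizer, so it is critical. □

Combining (10) and (11) yields

$$\nabla E(\mathbf a)^T(\mathbf a-\mathbf a^\circ)\ge\tfrac13\big(E(\mathbf a)-E(\mathbf a^\circ)\big)-3\eta^2. \tag{13}$$

For $\eta=0$, this is quasar-convexity [17] with a constant that does not depend on the conditioning of the problem. The next lemma exploits it by viewing the spike counts as an inexact Frank–Wolfe iteration [18].

**Lemma 2:** Let $\|\boldsymbol\epsilon\|\le\sqrt N$, and let $T$ be an integer multiple of every $T_i$. In both cases, for all $t\ge T$,

$$\|\mathbf a(t)-\mathbf a^\circ\|\le A_0\Big(7\eta+C_\tau\|\boldsymbol\Phi\|\sqrt N\,(T/t)^{1/6}\Big).$$

*Proof:* Integrating (3a) gives $\int_0^t\boldsymbol\mu=t\mathbf b-\boldsymbol\Omega(\mathbf n(t)-\mathbf u(t))$. Hence

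$$\boldsymbol\nu(t)=-t\nabla E(\mathbf a(t))+\boldsymbol\Omega\mathbf u(t). \tag{14}$$

Since $T_i\ge1$, we have $0\le u_i\le(1-e^{-1/\tau})^{-1}$. Also $\|\boldsymbol\Phi\|\ge1$, $\|\boldsymbol\Omega\|\le\|\boldsymbol\Phi\|^2$ and $\|\mathbf b\|\le2\|\boldsymbol\Phi\|^2\sqrt N$. Thus $\|\boldsymbol\mu(t)\|$ and $\|\boldsymbol\Omega\mathbf u(t)\|$ are at most $C_\tau\|\boldsymbol\Phi\|^2\sqrt N$.

For an integer $l\ge1$, put $\mathbf a^l=\mathbf a(lT)$ and $\mathbf v=(\mathbf n((l+1)T)-\mathbf n(lT))/T$. Both vectors lie in $\mathcal D$, and

$$\mathbf a^{l+1}=\mathbf a^l+\frac{\mathbf v-\mathbf a^l}{l+1}.$$

On $I=[lT,(l+1)T]$, the count $n_i$ grows by at most $T$, and $a_i\le2$. By Rules A and C, the function $(t,n)\mapsto tg_i'(n/t)$ is $C$-Lipschitz on $\{0\le n\le2t\}$. Therefore (3b) and (14) give, throughout $I$,

$$|\nu_i(t)+lT\,\partial_iE(\mathbf a^l)|\le\zeta_i-1,\qquad \zeta_i=1+|(\boldsymbol\Omega\mathbf u(lT))_i|+\int_I|\mu_i|+CT.$$

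There are three possibilities.

- If $lT\,\partial_iE(\mathbf a^l)<-\zeta_i$, then $\nu_i>1$ throughout $I$. The neuron fires once per refractory period, so $v_i=1/T_i\ge a_i^\circ$.
- If $lT\,\partial_iE(\mathbf a^l)>\zeta_i$, the neuron is silent, so $v_i=0\le a_i^\circ$.
- Otherwise $|\partial_iE(\mathbf a^l)|\le\zeta_i/(lT)$.

As $|v_i-a_i^\circ|\le1$, in every case $\partial_iE(\mathbf a^l)(v_i-a_i^\circ)\le\zeta_i/(lT)$. Moreover $\sum_i\zeta_i\le C_\tau T\|\boldsymbol\Phi\|^2N$.

Concavity of the penalties gives $E(\mathbf a+\mathbf h)\le E(\mathbf a)+\nabla E(\mathbf a)^T\mathbf h+\frac12\|\boldsymbol\Phi\mathbf h\|^2$. With $G=C_\tau\|\boldsymbol\Phi\|^2N$, it follows that

$$E(\mathbf a^{l+1})\le E(\mathbf a^l)-\frac{\nabla E(\mathbf a^l)^T(\mathbf a^l-\mathbf a^\circ)}{l+1}+\frac G{l^2}.$$

Let $X_l=(E(\mathbf a^l)-E(\mathbf a^\circ)-9\eta^2)_+$. By (13),

$$X_{l+1}\le\Big(1-\frac1{3(l+1)}\Big)X_l+\frac G{l^2},$$

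and $X_1\le CG$ by (11). Using $(1+x)^{1/3}(1-x/3)\le1$ for $0\le x\le 1$, we get

$$(l+2)^{1/3}X_{l+1}\le(l+1)^{1/3}X_l+G(l+2)^{1/3}/l^2.$$

The last terms are summable, so $X_l\le CGl^{-1/3}$. By (11), $V\le44\eta^2+CGl^{-1/3}$ at $\mathbf a^l$. Apply (9), and note that $\|\mathbf a(t)-\mathbf a^l\|\le\sqrt N/l$ on $I$. □

We now turn to the graded design. Write $\boldsymbol\Psi=[\boldsymbol\psi_1,\dots,\boldsymbol\psi_N]$ and $M'=k+m$. Since $m\ge k/L$, we have $m/M'\ge1/(2L)$.

For $J\subseteq\{1,\dots,N\}$, let $\boldsymbol\Pi_J$ project onto the orthogonal complement of $\{\boldsymbol\psi_i:i\in S\setminus J\}$. Let $\beta_J^2=\mathrm{rank}(\boldsymbol\Pi_J)/M'$, so that $\beta_J^2\ge1/(2L)$.

**Lemma 3:** For fixed $S$, with probability at least $1-CLe^{-ck/L^2}$:

(a) Each level contains at most $q$ elements of $S$.

(b) Whenever $|J|,|W|\le\kappa$ and $W\cap(S\setminus J)=\emptyset$, the singular values of $\boldsymbol\Pi_J\boldsymbol\Psi_W$ lie in $[\beta_J/3,3\beta_J]$. Also $\|\boldsymbol\Psi_W\|\le3$ for all $|W|\le\kappa$.

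(c) $\sigma_{\min}(\boldsymbol\Psi_S)\ge1/(12L)$ and $\|\boldsymbol\Phi\|^2\le CLN/k$.

*Proof:* By Chernoff's bound, (a) fails with probability at most $Le^{-k/(3L)}$.

We use the following estimate [23]. For an $r\times w$ standard Gaussian matrix with $w\le r$, all singular values lie in $[\sqrt r-\sqrt w-x,\ \sqrt r+\sqrt w+x]$, except with probability at most $2e^{-x^2/2}$.

Realize $\boldsymbol\Psi$ by normalizing the columns of a standard Gaussian matrix $\mathbf G$. For $J,W$ as in (b), $\mathbf G_W$ is independent of $\boldsymbol\Pi_J$, whose rank $r$ is at least $m\ge16\kappa$. So the singular values of $\boldsymbol\Pi_J\mathbf G_W$ lie in $[\sqrt r/2,3\sqrt r/2]$, except with probability $2e^{-m/32}$. The same holds for every $\mathbf G_W$ with $|W|\le\kappa$, with $r=M'$.

There are at most $(eNL/k)^\kappa$ sets of size at most $\kappa$. By the choice of $m$, all these events hold together except with probability $4e^{-m/64}$. They imply that every column of $\mathbf G$ has norm in $[\sqrt{M'}/2,3\sqrt{M'}/2]$, and (b) follows.

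For (c), take $x=(\sqrt{M'}-\sqrt k)/2\ge m/(4\sqrt{M'})$. Then $\sigma_{\min}(\mathbf G_S)\ge x$ except with probability $2e^{-m/(64L)}$. Hence $\sigma_{\min}(\boldsymbol\Psi_S)\ge m/(6M')\ge1/(12L)$.

Finally, $\|\mathbf G\|\le2(\sqrt N+\sqrt{M'})$ except with probability $2e^{-N/2}$, and $\|\boldsymbol\Phi\|^2\le N/\kappa+\|\boldsymbol\Psi\|^2$. □

The next lemma is the central step. For an error of a given size, only one level is difficult. On stronger levels, the false entries that are not among the largest lie in the steep part of the penalty and are charged to $P$. Weaker levels cannot hold much mass, because their sums are measured and rates are non-negative. The extra rows therefore have to cope with about $k/L$ unknown positions instead of $k$.

**Lemma 4:** On the event of Lemma 3, the graded null space property holds with $K=10^5L$ and $K'=CL^2$.

*Proof:* Assume $\mathbf d\ne\mathbf 0$. Let $J$ index the $\min(\kappa,N)$ largest entries of $\mathbf d$ in absolute value, and let $U=(S\cup J)^c$. Put

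$$D=\|\mathbf d_J\|,\qquad Y=\|\mathbf d_U\|_1/\sqrt\kappa,\qquad F=\sqrt L\,\|\boldsymbol\Phi\mathbf d\|.$$

Entries outside $J$ are at most $D/\sqrt\kappa$ in absolute value. Hence $\|\mathbf d_U\|\le\sqrt{DY}$.

*Step 1: the largest entries.* Sort $\mathbf d_U$ by magnitude and cut it into pieces of size $\kappa$. The norms of the pieces sum to at most $\|\mathbf d_U\|+Y$. Since

$$\boldsymbol\Pi_J\boldsymbol\Psi\mathbf d=\boldsymbol\Pi_J\boldsymbol\Psi_J\mathbf d_J+\boldsymbol\Pi_J\boldsymbol\Psi_U\mathbf d_U,$$

Lemma 3(b) gives

$$\beta_JD/3\le\|\boldsymbol\Psi\mathbf d\|+3\beta_J\big(\sqrt{DY}+Y\big).$$

We have $\|\boldsymbol\Psi\mathbf d\|\le\sqrt2\|\boldsymbol\Phi\mathbf d\|$ and $9\sqrt{DY}\le D/2+81Y/2$. Therefore

$$D\le12F+99Y. \tag{15}$$

*Step 2: the remaining entries.* Fix any $H\ge D$ and set $h=H/\sqrt\kappa$. Call level $\ell$ *strong* if $\theta\bar\gamma_\ell>h$, and *weak* otherwise.

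If $i\in U$ lies in a strong level, then $0\le d_i\le h<\theta\gamma_i$. So $i\notin B$, and $d_i\le(\theta/h)\gamma_id_i$. These entries have total mass at most $\theta P/h$.

Let $\Lambda$ be the $\ell_1$ norm of $\mathbf d$ on all weak levels. On level $\ell$, let $\Sigma_\ell$ be the sum of the entries of $\mathbf d$, and $\Sigma_\ell^-$ the sum of their negative parts. The $\ell_1$ norm on that level is $\Sigma_\ell+2\Sigma_\ell^-$. The first $L$ rows of $\boldsymbol\Phi$ and the Cauchy–Schwarz inequality give

$$\sum_\ell|\Sigma_\ell|\le\sqrt\kappa\,F.$$

Negative entries occur only on $S$. So each level has at most $q$ of them, and each has magnitude at most $2R\bar\gamma_\ell$. If weak levels exist, let $\ell_0$ be the first. Since $q\le\kappa$, we have $\Sigma_{\ell_0}^-\le\sqrt q\,D$. For the later levels,

$$\sum_{\ell>\ell_0}\Sigma_\ell^-\le4qR\bar\gamma_{\ell_0+1}=4q\theta\bar\gamma_{\ell_0}\le4qh\le4\sqrt q\,H.$$

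As $10\sqrt{q/\kappa}=1/200$, we conclude that

$$\frac\Lambda{\sqrt\kappa}\le F+\frac H{200},\qquad Y\le\frac{\theta P}H+F+\frac H{200}. \tag{16}$$

*Step 3: the first inequality of (8).* Take $H=D$. Then (15) and (16) give $D\le222F+198\theta P/D$. Multiplying by $D$ and using Young's inequality,

$$D^2\le222^2F^2+396\theta P. \tag{17}$$

If $i\in B\setminus J$, then $\gamma_i<4|d_i|\le4h$, so $i$ lies in a weak level. Hence

$$Q\le D^2+h\Lambda\le D^2+DF+\frac{D^2}{200}\le2D^2+F^2\le10^5F^2+792\theta P.$$

Since $792\theta<1/128$, this is the first inequality.

*Step 4: the second inequality of (8).* Put $Z=\sqrt{F^2+P}$. By Step 3, $D\le CZ$ and $\|\mathbf d_{S^c}\|^2\le Q+P/4\le CZ^2$. Taking $H=\max(D,\sqrt P)$ in (16) gives $Y\le CZ$. Thus $\|\mathbf d_{S^c}\|_1/\sqrt\kappa\le D+Y\le CZ$.

Cutting $\mathbf d_{S^c}$ into sorted pieces as in Step 1 gives $\|\boldsymbol\Psi_{S^c}\mathbf d_{S^c}\|\le CZ$. By Lemma 3(c),

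$$\|\mathbf d_S\|\le12L\big(\|\boldsymbol\Psi\mathbf d\|+\|\boldsymbol\Psi_{S^c}\mathbf d_{S^c}\|\big)\le CLZ.$$

Hence $\|\mathbf d\|^2\le CL^2(F^2+P)$. □

*Proof of Theorem 1:* The design has $M=k+L+m$ rows and $q\le3k/L$, which gives (5). On the event of Lemma 3, Lemma 4 applies with $\lambda=1/(128K)$ and $A_0^2\le CL^3$.

Since $\|\boldsymbol\Gamma^{-1}\|=1/\gamma_{\min}\le(R/\theta)^L$, a large enough constant in $A=(CR)^L$ ensures $A\ge9A_0^2\sqrt L/\gamma_{\min}$. Conclusions 1 and 2 follow from Lemma 1. Conclusion 3 follows from Lemma 2 with $T=1$ and $\|\boldsymbol\Phi\|^2\le CLN/k$. □

*Proof of Corollary 1:* Partition the indices uniformly at random into $n=\lfloor k/k_0\rfloor$ groups whose sizes differ by at most one. Put

$$k'=\lceil(1+\delta/3)k/n\rceil,\qquad N'=2\lceil N/n\rceil.$$

By Chernoff's bound for sampling without replacement, every group meets $S$ in at most $k'$ indices, except with probability $ne^{-c\delta^2k_0}$.

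For each group, draw a graded design with parameters $(N',k',L)$ and discard the surplus atoms. Discarding atoms outside the support preserves (8). Let $\boldsymbol\Phi$ be block diagonal with these blocks.

For large $C_1$, the bound on the groups and the events of Lemma 3 all hold with probability at least $1-1/N$. Every term of (8) is additive over blocks, so $\boldsymbol\Phi$ satisfies (8) with the same constants. Also $\|\boldsymbol\Phi\|^2\le CLN/k$. The proof of Theorem 1 now applies unchanged.

By (5) and the choice of $L$ and $k_0$, each block has at most $(1+\delta/3)k'$ rows. Thus

$$M\le(1+\delta/3)^2k+2n\le(1+\delta)k.$$

The number of synapses is at most $n\lceil N/n\rceil^2\le8k_0N^2/k\le16k_0N^2/M$. Substituting $L$ into $(CR)^L$ gives the bound on $A$. □

*Proof of Theorem 2:* We verify (8) for an arbitrary $S$, with $K=4/\sigma^2$ and $K'=1$. Let $D=\|\mathbf d\|>0$ and $\vartheta=\sigma/1024$, and note that $\sigma\le1$.

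Let $j$ be the first index with $\vartheta\gamma_j<D$, and put $U=(S\cup\{j\})^c$. If there is no such index, take $j=N+1$ and $U=S^c$.

For $i\in U$ with $i<j$, we have $0\le d_i\le D\le\vartheta\gamma_i$. These indices lie outside $B$, and their total mass is at most $\vartheta P/D$. For $i>j$, the rate limit gives $|d_i|\le4R\gamma_i$, so

$$\sum_{i>j}|d_i|\le\frac{2\gamma_j}p\le\frac{2D}{p\vartheta}\le\frac{\sigma D}4.$$

The complement of $U$ has at most $k+1$ elements, and the atoms have unit norm. Therefore

$$\sigma D\le\|\boldsymbol\Phi\mathbf d\|+2\|\mathbf d_U\|_1\le\|\boldsymbol\Phi\mathbf d\|+\frac{2\vartheta P}D+\frac{\sigma D}2.$$

Rearranging and using Young's inequality,

$$D^2\le\frac4{\sigma^2}\|\boldsymbol\Phi\mathbf d\|^2+\frac P{128}.$$

Since $Q\le D^2$, both parts of (8) hold. Here $A_0^2=1/\lambda$. Apply Lemma 1, and Lemma 2 with $T=T_N$. □

## Appendix B
## Proofs of Theorems 3 and 4

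*Proof of Theorem 3:* Choose a subgradient $w_i$ of $\rho_i$ at $1/2$. Let $\mathbf v_i\in\mathbb R^{M+1}$ be the $i$-th column of $\boldsymbol\Theta$ with $w_i$ appended. We claim that every identified $S$ admits a vector $\mathbf y$ with

$$\mathbf v_i^T\mathbf y>0\quad(i\in S),\qquad\mathbf v_i^T\mathbf y<0\quad(i\notin S). \tag{18}$$

Otherwise, Gordan's alternative gives $\mathbf d\ne\mathbf 0$ with $\sum_id_i\mathbf v_i=\mathbf 0$, $d_i\le0$ on $S$, and $d_i\ge0$ off $S$. Start at a minimizer $\mathbf x$ and move along $\mathbf x+t\mathbf d$ until a coordinate first reaches $1/2$. The loss does not change. Every coordinate moves toward $1/2$, so convexity gives

$$\sum_i\big(\rho_i(x_i+td_i)-\rho_i(x_i)\big)\le t\sum_iw_id_i=0.$$

We have found a minimizer with a coordinate equal to $1/2$, a contradiction.

We count the patterns (18) by the sampling method of Clarkson and Shor [20]. The inequalities are strict, so we may perturb the $\mathbf v_i$ until any $M+1$ of them are independent. Each pattern is then a cell of the arrangement of the hyperplanes $\mathbf v_i^\perp$, and its closure is a pointed cone.

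An extreme ray of this cone lies on exactly $M$ hyperplanes, and on the positive side of at most $k$ others. Call any ray with these two properties *shallow*. Each shallow ray borders at most $2^M$ cells.

Keep each hyperplane independently with probability $1/2$. A shallow ray *survives* if its $M$ hyperplanes are kept and all those on whose positive side it lies are dropped. This has probability at least $2^{-M-k}$.

If at most $M$ hyperplanes are kept, at most two rays survive. Otherwise, the survivors are extreme rays of the pointed cone $\{\mathbf y:\mathbf v_i^T\mathbf y\le0\text{ for all kept }i\}$. If there is a survivor, a cross-section of this cone is an $M$-dimensional polytope with at most $N$ facets. By the upper bound theorem [21], such a polytope has at most $2\binom N{\lfloor M/2\rfloor}$ vertices.

Taking expectations, there are at most $2^{M+k+1}\binom N{\lfloor M/2\rfloor}$ shallow rays. Multiplying by $2^M$ proves the count.

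For the last claim, we may assume $M<2k$. We have $\binom Nk\ge(N/k)^k$, and $\binom Nj\le e^k(N/k)^j$ for every $j$. Identifying half of the supports therefore forces

$$(N/k)^{k-M/2}\le2^{5k+2}e^k\le e^{6k},$$

which is the stated bound. □

*Proof of Theorem 4:* Call a support *good* if the decoder has the stated guarantee on it. With zero noise, $\boldsymbol\Theta_S$ is injective on $[1,R]^k$ for a good $S$. So $M\ge k$.

Let $\mathbf 1_S$ be the indicator vector of a uniformly random support of size $k$. The vector $\boldsymbol\Theta\mathbf 1_S$ is a sum of $k$ columns sampled without replacement, so its total variance is at most $k$. By Markov's inequality, at least $\frac14\binom Nk$ good supports have $\boldsymbol\Theta\mathbf 1_S$ in one ball of radius $2\sqrt k$.

Cover that ball with at most $(1+8A)^M$ balls of radius $\sqrt k/(2A)$. If two good supports fall in the same small ball, the decoder's output at its center is within $\sqrt k/2$ of both indicators. The two supports then share at least $k/2$ elements.

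Each small ball thus holds at most $2^k\binom N{\lfloor k/2\rfloor}\le(8eN/k)^{k/2}$ good supports. Hence

$$(1+8A)^M\ge\frac14\Big(\frac N{8ek}\Big)^{k/2}\ge\Big(\frac N{400k}\Big)^{k/2}.\qquad\square$$
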